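\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tp}{\widetilde{\mathbb{P}}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\1}{\mathbf{1}}

\title[Optimal Stopping of a Diffusion and Its Maximum]{A Short Proof of the Integral Representation for Optimal Stopping of a Linear Diffusion and Its Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Oryu represent the value of stopping a diffusion and its running maximum, started on the diagonal, as a supremum of explicit integrals. We give a short proof by optional sampling and differentiation of a monotone function, without excursion theory. It covers all stopping times and Borel rewards, for a diffusion with natural boundaries that is discounted or transient. In this generality the formula needs a term for stopping on the diagonal, which can be dropped when the net reward is continuous or is nondecreasing in the maximum. We also show that their closed formula for the value is false under its stated hypotheses. We prove a corrected version under a proportionality condition, which holds for Russian and lookback options.
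\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; running maximum; diffusions; optional sampling.}

\section{Introduction}
Let $X$ be a diffusion on an interval $(l,r)$ with natural boundaries, and let $S$ be its running maximum. For a Borel reward $h$ and a discount rate $q\ge0$, with $X$ transient if $q=0$, we study
\begin{equation}\label{eq:V}
V(x,s)=\sup_\tau \E^{x,s}\big[e^{-q\tau}h(X_\tau,S_\tau)\1_{\{\tau<\infty\}}\big].
\end{equation}
Write $\psi$ and $\varphi$ for the increasing and decreasing fundamental solutions, and $F=\psi/\varphi$. The general theorem of Egami and Oryu \cite[Proposition 3.1]{EO} is the representation
\begin{equation}\label{eq:EO}
V(s,s)=\sup_b\int_s^r\frac{\varphi(s)}{\varphi(b(m))}
\exp\left(-\int_s^m\frac{F'(u)\diff u}{F(u)-F(b(u))}\right)
\frac{F'(m)\,h(b(m),m)}{F(m)-F(b(m))}\diff m,
\end{equation}
where the threshold $b(m)<m$ is $m-l_D(m)$ in their notation. We prove \eqref{eq:EO} for Borel rewards, with an explicit term for stopping on the diagonal. This is the case $l_D=0$, for which the integrand is undefined; diagonal stopping enters \cite[(4.12)]{EO} as a Dirac mass. The term cannot be omitted in general. We show that it can be omitted if $h$ is continuous, or if $h$ is nondecreasing in its second argument as in \cite[Assumption 4.1]{EO}.

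Formula \eqref{eq:EO} contains two assertions. The first evaluates a threshold rule, and goes back to Lehoczky \cite{Leh}. Cheridito, Nikeghbali and Platen \cite{CNP} treat such rules by martingale methods, while Fitzsimmons \cite{Fit} and Salminen and Vallois \cite{SV} use excursions. The second assertion is that no other stopping time does better. For particular classes of rewards this is usually verified after solving a free-boundary problem, as in Shepp and Shiryaev \cite{SS}, Peskir \cite{Pes} and Ob{\l}\'oj \cite{Obl}. Rodosthenous and Zervos \cite{RZ} show how delicate the choice of the boundary can be. Alvarez and Matom\"aki \cite{AM} work instead with a family of one-dimensional problems. In \cite{EO}, the second assertion is drawn from dynamic programming and the theory of Dayanik and Karatzas \cite{DK}. The first is obtained from a transformation of the diffusion, the Poisson process of excursion heights, and a theorem of Pistorius \cite{Pis}.

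Our method derives both assertions from one identity, Lemma \ref{lem:identity}, which holds by optional sampling. For a threshold rule, the identity is a linear equation for the law of $S_\tau$. For an arbitrary stopping time, it gives an upper bound as soon as a suitable majorant of the reward is available. The main point is that the supremum over thresholds supplies this majorant itself. After division by $\psi$ the supremum is monotone, hence differentiable almost everywhere, and no further regularity is needed. We thus avoid excursion theory, free-boundary equations and the general theory of optimal stopping. A standard measurable selection theorem is used once, and is unnecessary for continuous rewards.

Several ingredients are classical. Lemma \ref{lem:identity} is a discounted form of the identity behind the martingales of Az\'ema and Yor \cite{AY} and Rogers' description \cite{Rog} of the joint law of a martingale and its maximum. Bounding a payoff by such martingales is a familiar route to maximal inequalities; see Ob{\l}\'oj and Yor \cite{OY}. Removing the discount by dividing by a fundamental solution is the device of Beibel and Lerche \cite{BL}. Our contribution is the choice of majorant in Lemma \ref{lem:majorant} and the short proof that results.

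The other principal statement of \cite{EO}, Proposition 4.1 there, replaces \eqref{eq:EO} by a maximization over one real variable. It cannot be proved as stated, since it fails for a bounded continuous reward satisfying its hypotheses. We prove a two-sided estimate that yields the formula under an additional proportionality condition. All references to \cite{EO} are to the arXiv text.

Section \ref{sec:model} fixes the model and notation. Section \ref{sec:rep} proves the representation. Section \ref{sec:compute} contains the corrected closed formula, the lookback example and the counterexample. Appendix \ref{app} shows that thresholds may be kept strictly above $l$.

\section{Mathematical Model}\label{sec:model}
We work in the setting of \cite{EO}. On a filtered probability space satisfying the usual conditions, $X$ is a regular diffusion
\[
{\rm d}X_t=\mu(X_t)\diff t+\sigma(X_t)\diff B_t
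\]
on $\II=(l,r)$, and both boundaries are natural. Under $\p^{x,s}$ we have $X_0=x$ and $S_t=s\vee\sup_{u\le t}X_u$. Put $T_a:=\inf\{t\ge0:X_t=a\}$.

The data are a Borel terminal reward $g\ge0$ and a Borel running income $f$ such that $\E^{x,s}\int_0^\infty e^{-qt}|f(X_t,S_t)|\diff t<\infty$. Let $\bar f(x,s):=\E^{x,s}\int_0^\infty e^{-qt}f(X_t,S_t)\diff t$. The strong Markov property gives
\[
\sup_\tau\E^{x,s}\left[\int_0^\tau e^{-qt}f(X_t,S_t)\diff t+e^{-q\tau}g(X_\tau,S_\tau)\1_{\{\tau<\infty\}}\right]=\bar f(x,s)+V(x,s),
\]
where $V$ is \eqref{eq:V} for the \emph{net reward} $h:=g-\bar f$. The suprema are over all stopping times of the filtration, and $V=+\infty$ is allowed. Since $g\ge0$, the same property gives
\begin{equation}\label{eq:negative}
\E^{x,s}\big[e^{-q\tau}h^-(X_\tau,S_\tau)\1_{\{\tau<\infty\}}\big]\le\E^{x,s}\int_\tau^\infty e^{-qt}|f(X_t,S_t)|\diff t<\infty .
\end{equation}

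\subsection{Facts about Diffusions}
Let $\psi$ and $\varphi$ be the positive, linearly independent, increasing and decreasing fundamental solutions of $\frac12\sigma^2v''+\mu v'=qv$. For $q=0$ their existence, which \eqref{eq:EO} presupposes, means that $X$ is transient; one of them may then be constant. We use the following standard facts (see \cite[Chapter II]{BS}).
\begin{enumerate}
\item[(a)] $\psi$ and $\varphi$ are $C^1$, and $F=\psi/\varphi$ satisfies $F'>0$ and $F(l+)=0$.
\item[(b)] $e^{-qt}\psi(X_t)$ and $e^{-qt}\varphi(X_t)$ are continuous local martingales.
\item[(c)] $X$ leaves each compact subinterval of $\II$ in finite time, and never reaches $l$ or $r$.
\end{enumerate}
For $l<x\le m<r$ define
\[
\rho:=\frac{\varphi}{\psi}=\frac1F,\qquad
H(x,m):=\frac{h(x,m)}{\psi(x)},\qquad
\Delta(x,m):=\frac{\rho(x)-\rho(m)}{|\rho'(m)|}.
\]
Then $\rho$ is strictly decreasing with $\rho(l+)=\infty$, and $\Delta(x,m)\ge0$ measures the depth of $x$ below $m$. For $x<u\le t$ we have
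\begin{equation}\label{eq:log}
\int_u^t\frac{{\rm d}m}{\Delta(x,m)}=\log\frac{\rho(x)-\rho(t)}{\rho(x)-\rho(u)} .
\end{equation}
This tends to $0$ as $x\downarrow l$, and to $\infty$ as $u\downarrow x$. Throughout, $\infty\cdot0=0$ and $e^{-\infty}=0$.

\subsection{Threshold Strategies}
A \emph{threshold} is a Borel function $b$ on $[s,r)$ with $l\le b(m)<m$, and a \emph{cap} is a level $c\in[s,r]$. The pair $(b,c)$ stands for the rule ``stop when $X$ falls to $b(S)$ or rises to $c$''. The value $b(m)=l$ means that one does not stop below the maximum $m$, and $c=r$ means that there is no cap. With $F(l):=0$ and $P_b(m):=F'(m)/(F(m)-F(b(m)))$, define
\begin{equation}\label{eq:J}
\begin{split}
J_s(b,c):={}&\int_s^c\frac{\varphi(s)}{\varphi(b(m))}\,e^{-\int_s^mP_b}\,P_b(m)\,h(b(m),m)\diff m\\
&+\1_{\{c<r\}}\frac{\varphi(s)}{\varphi(c)}\,e^{-\int_s^cP_b}\,h(c,c),
\end{split}
\end{equation}
where the integrand is zero if $b(m)=l$. The integral in \eqref{eq:EO} is $J_s(b,r)$.

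Set $\lambda_b(m):=1/\Delta(b(m),m)$, and $\lambda_b(m):=0$ if $b(m)=l$. From $\rho=1/F$ we get
\[
\lambda_b(m)=P_b(m)\frac{F(b(m))}{F(m)}=P_b(m)-\frac{F'(m)}{F(m)}.
\]
Substitution in \eqref{eq:J} gives $J_s(b,c)=\psi(s)j_s(b,c)$, where
\begin{equation}\label{eq:j}
j_s(b,c):=\int_s^c\lambda_b(m)\,e^{-\int_s^m\lambda_b}\,H(b(m),m)\diff m+\1_{\{c<r\}}\,e^{-\int_s^c\lambda_b}\,H(c,c).
\end{equation}

\section{Representation of $V(s,s)$}\label{sec:rep}
Fix $s\in\II$ and write $\p=\p^{s,s}$. Call a stopping time $\tau$ \emph{confined} if $\tau\le T_a\wedge T_c$ for some $l<a<s\le c<r$. Such a time is finite, and the local martingales in (b) are bounded up to $\tau$. Hence ${\rm d}\tp:=e^{-q\tau}\psi(X_\tau)\psi(s)^{-1}\diff\p$ defines a probability measure, and
\begin{equation}\label{eq:payoff}
\E\big[e^{-q\tau}h(X_\tau,S_\tau)\big]=\psi(s)\,\tE\big[H(X_\tau,S_\tau)\big].
\end{equation}

\begin{lemma}\label{lem:identity}
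For every confined $\tau$ and every Borel function $k:[s,r)\to[0,\infty]$,
\begin{equation}\label{eq:identity}
\tE\big[k(S_\tau)\Delta(X_\tau,S_\tau)\big]=\int_s^rk(u)\,\tp(S_\tau>u)\diff u=\tE\int_s^{S_\tau}k(u)\diff u .
\end{equation}
\end{lemma}
\begin{proof}
Let $m\in[s,r)$. The local martingale $e^{-qt}(\varphi(X_t)-\rho(m)\psi(X_t))$ vanishes at $T_m$, and $\{T_m\le\tau\}=\{S_\tau\ge m\}$. Optional sampling at $T_m\wedge\tau$ and $\tau$ gives $\tE[\rho(X_\tau)-\rho(m);S_\tau\ge m]=0$. Therefore
\[
\tE\big[\rho(X_\tau)-\rho(S_\tau);S_\tau\ge m\big]
=\tE\big[\rho(m)-\rho(S_\tau);S_\tau\ge m\big]
=\int_m^r|\rho'(u)|\,\tp(S_\tau>u)\diff u .
\]
So the finite measures $\tE[\rho(X_\tau)-\rho(S_\tau);S_\tau\in{\rm d}u]$ and $|\rho'(u)|\tp(S_\tau>u)\diff u$ on $[s,r)$ coincide. Integrating $k/|\rho'|$ against them gives the first equality. The second is Tonelli's theorem.
\end{proof}

We assume $h\ge0$ until Section \ref{sec:sign}.

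\subsection{The Lower Bound}\label{sec:lower}
We show that $J_s(b,c)\le V(s,s)$. The case $c=s$ is immediate stopping, and the case $c=r$ follows by letting $c\uparrow r$. So let $s<c<r$.

Suppose first that $a\le b(m)\le m-\delta$ on $[s,c)$ for some $a>l$ and $\delta>0$. Then $\lambda_b$ is bounded on $[s,c)$, and
\[
\tau:=T_c\wedge\inf\{t\ge0:X_t\le b(S_t)\}
\]
is a confined stopping time, being the d\'ebut of a progressive set. On $\{S_\tau<c\}$, continuity of paths gives $X_\tau\le S_\tau-\delta$. Thus $\tau>0$ and $S$ is constant near $\tau$, whence $X_\tau=b(S_\tau)$. On the complementary event, $X_\tau=S_\tau=c$. Taking $k=\lambda_b\1_{[s,m]}$ in \eqref{eq:identity}, we obtain
\[
1-\tp(S_\tau>m)=\int_s^m\lambda_b(u)\,\tp(S_\tau>u)\diff u,\qquad s\le m<c .
\]
The unique solution of this linear equation is
\begin{equation}\label{eq:law}
\tp(S_\tau>m)=e^{-\int_s^m\lambda_b},\qquad s\le m<c.
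\end{equation}
By \eqref{eq:j} and \eqref{eq:payoff}, the payoff of $\tau$ is $J_s(b,c)$.

For a general $b$, choose $s>a_n\downarrow l$. Let $b_n:=b$ on $A_n:=\{m:a_n\le b(m)\le m-1/n\}$, and $b_n:=a_n$ elsewhere. The preceding case applies to $b_n$, and $\lambda_{b_n}\le\lambda_b+1/\Delta(a_n,\cdot)$. Since $A_n\uparrow\{b>l\}$, formula \eqref{eq:log} and Fatou's lemma give $J_s(b,c)\le\liminf_nJ_s(b_n,c)\le V(s,s)$.

\subsection{The Upper Bound}
Call a nonincreasing function $w:[s,r)\to[0,\infty)$ a \emph{majorant} if $H(m,m)\le w(m)$ for every $m$ and if, for almost every $m$,
\begin{equation}\label{eq:majorant}
H(x,m)\le w(m)-w'(m)\Delta(x,m)\qquad\text{for all }x\in(l,m].
\end{equation}

\begin{lemma}\label{lem:upper}
If $h\ge0$ and $w$ is a majorant, then $V(s,s)\le\psi(s)w(s)$.
\end{lemma}
\begin{proof}
Take a Borel null set outside which $w'$ exists and \eqref{eq:majorant} holds. Put $k:=\infty$ on this set and $k:=-w'$ elsewhere. Then $H(x,m)\le w(m)+k(m)\Delta(x,m)$ for all $m\ge s$ and $x\le m$. Also $\int_s^mk\le w(s)-w(m)$, because $w$ is monotone. For confined $\tau$, Lemma \ref{lem:identity} gives
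\[
\tE\big[H(X_\tau,S_\tau)\big]\le\tE\left[w(S_\tau)+\int_s^{S_\tau}k(u)\diff u\right]\le w(s).
\]
For arbitrary $\tau$, apply this and \eqref{eq:payoff} to $\tau\wedge T_{a_n}\wedge T_{c_n}$, where $a_n\downarrow l$ and $c_n\uparrow r$. On $\{\tau<\infty\}$ these times eventually equal $\tau$, so Fatou's lemma completes the proof.
\end{proof}

The next proof uses the Jankov--von Neumann selection theorem in this form \cite[Theorems 18.1 and 21.10]{Kec}: if $A\subset\R^2$ is Borel, then its projection $N$ on the first axis is Lebesgue measurable, and $A$ contains the graph of a Lebesgue measurable function on $N$.

\begin{lemma}\label{lem:majorant}
Let $h\ge0$ and $w(u):=\sup_{b,c}j_u(b,c)$ for $u\in[s,r)$. If $w(s)<\infty$, then $w$ is a majorant.
\end{lemma}
\begin{proof}
The choice $c=u$ gives $w(u)\ge H(u,u)$. Let $b$ be a threshold with $\lambda_b$ bounded, and let $s\le u<t<r$. Using $b$ on $[u,t)$ and an arbitrary pair from $t$ onwards, we read from \eqref{eq:j} that
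\[
w(u)\ge\int_u^t\lambda_b(m)\,e^{-\int_u^m\lambda_b}\,H(b(m),m)\diff m+e^{-\int_u^t\lambda_b}\,w(t).
\]
For $b\equiv l$ this says that $w$ is nonincreasing, hence finite. In general it says that
\[
t\longmapsto\int_s^t\lambda_b(m)\,e^{-\int_s^m\lambda_b}\,H(b(m),m)\diff m+e^{-\int_s^t\lambda_b}\,w(t)
\]
is finite and nonincreasing. Differentiation gives
\begin{equation}\label{eq:along}
\lambda_b(m)\big(H(b(m),m)-w(m)\big)+w'(m)\le0\quad\text{for almost every $m$ with }b(m)>l.
\end{equation}
This is the inequality in \eqref{eq:majorant} at $x=b(m)$.

Suppose that \eqref{eq:majorant} fails on a set of levels that is not null. The selection theorem then gives a Borel set $N$ of positive measure and a Borel function $b$ on $N$ such that $x=b(m)\in(l,m)$ violates \eqref{eq:majorant} for each $m\in N$. Shrink $N$, keeping its measure positive, so that $\lambda_b$ is bounded on it. Setting $b:=l$ off $N$, we contradict \eqref{eq:along}.
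\end{proof}

The two lemmas give $V(s,s)\le\psi(s)w(s)=\sup_{b,c}J_s(b,c)$, an inequality that is trivial if $w(s)=\infty$. With Section \ref{sec:lower}, we have equality for every Borel $h\ge0$.

\subsection{Removing the Cap}\label{sec:cap}
Suppose that
\begin{equation}\label{eq:R}
h(c,c)\le\liminf_{m\downarrow c}h(c,m)\qquad\text{for every }c\in[s,r).
\end{equation}
Given $(b,c)$ with $c<r$, take $c<u<t<r$. Let $\hat b$ equal $b$ on $[s,c)$, the constant $c$ on $[u,t)$, and $l$ elsewhere. The levels in $[u,t)$ contribute to $j_s(\hat b,r)$ at least
\[
e^{-\int_s^c\lambda_b}\left(1-\exp\Big(-\int_u^t\frac{{\rm d}m}{\Delta(c,m)}\Big)\right)\inf_{c<m<t}H(c,m).
\]
Let $u\downarrow c$ and then $t\downarrow c$. By \eqref{eq:log} and \eqref{eq:R}, the limit is at least the last term of \eqref{eq:j}. Hence $\sup_{b,c}J_s(b,c)=\sup_bJ_s(b,r)$.

\subsection{Rewards of Either Sign}\label{sec:sign}
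Now let $h=g-\bar f$ be general. Section \ref{sec:lower} applied to $h^-$, together with \eqref{eq:negative}, shows that each $J_s(b,c)$ is well defined in $(-\infty,\infty]$. Replacing $h$ by $h^+$ does not change $V$, since $\tau$ may be reset to $\infty$ on $\{h(X_\tau,S_\tau)<0\}$.

Nor does it change $\sup_{b,c}J_s(b,c)$ or $\sup_bJ_s(b,r)$. Indeed, given $(b,c)$, reset $b(m)$ to $l$ wherever $h(b(m),m)<0$. If $c<r$ and $h(c,c)<0$, also remove the cap and put $b:=l$ on $[c,r)$. This deletes the negative terms of \eqref{eq:j}. It lowers $\lambda_b$, so it can only increase the weights of the remaining terms.

Finally, \eqref{eq:R} passes from $h$ to $h^+$. This establishes the representation.

\begin{proposition}\label{prop:main}
In the setting of Section \ref{sec:model}, for every $s\in\II$,
\[
V(s,s)=\sup_{b,c}J_s(b,c)\in[0,\infty].
\]
If the net reward $h=g-\bar f$ satisfies \eqref{eq:R}, then $V(s,s)=\sup_bJ_s(b,r)$, which is \eqref{eq:EO}. In particular, this is so if $h$ is continuous, or if $h$ is nondecreasing in its second argument.
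\end{proposition}

\begin{remark}
Some condition is needed to remove the cap. For $h(x,m)=\1_{\{x=m\}}$ we have $V(s,s)=1$, while $J_s(b,r)=0$ for every threshold $b$.
\end{remark}

\begin{remark}
If $h$ is lower semicontinuous in $x$, the selection theorem can be bypassed. Apply \eqref{eq:along} to the countably many thresholds equal to a rational $x\in\II$ on a compact interval with rational endpoints above $x$, and to $l$ elsewhere. Then \eqref{eq:majorant} follows by semicontinuity.
\end{remark}

\section{Computing $V(s,s)$}\label{sec:compute}
We next ask when $V(s,s)$ can be found by maximizing over a single real variable. We compare the value with a trial function $\theta$.

\begin{assump}\label{ass}
The function $\theta$ is positive and $C^1$ on $[s,r)$, and $\eta:=\theta/\psi$ is nonincreasing with $\eta(r-)=0$.
\end{assump}

For $m\in[s,r)$ and $x\in(l,m]$ define
\begin{align*}
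Q_\theta(m;x)&:=\frac{F'(m)}{F'(m)+\Big(\frac{\varphi'(m)}{\varphi(m)}-\frac{\theta'(m)}{\theta(m)}\Big)\big(F(m)-F(x)\big)},\\
R_\theta(m)&:=\sup_{l<x\le m}\frac{\varphi(m)}{\varphi(x)}\,Q_\theta(m;x)\,h^+(x,m).
\end{align*}
The choices $\theta=\varphi/|\varphi'|$ and $\theta(m)=e^m$ give the factors $Q$ and $\tilde Q$ of \cite[Proposition 4.1]{EO}. For a nonnegative reward increasing in its second argument, that proposition asserts $V(s,s)=R_\theta(s)$, with the first choice when $\log\varphi$ is strictly convex and the second when it is linear. The following statement replaces it.

\begin{proposition}\label{prop:closed}
In the setting of Section \ref{sec:model} and under Assumption \ref{ass},
\[
\inf_{s\le m<r}\frac{R_\theta(m)}{\theta(m)}\le\frac{V(s,s)}{\theta(s)}\le\sup_{s\le m<r}\frac{R_\theta(m)}{\theta(m)} .
\]
In particular, $V(s,s)=R_\theta(s)$ whenever $R_\theta$ is proportional to $\theta$ on $[s,r)$.
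\end{proposition}
\begin{proof}
By Section \ref{sec:sign} we may assume $h\ge0$. We have
\[
\frac{\varphi'}{\varphi}-\frac{\theta'}{\theta}=-\frac{F'}{F}-\frac{\eta'}{\eta}
\quad\text{and}\quad
\Delta(x,m)=\frac{F(m)(F(m)-F(x))}{F(x)F'(m)}.
\]
Hence $1/Q_\theta(m;x)=\frac{F(x)}{F(m)}\big(1-\frac{\eta'(m)}{\eta(m)}\Delta(x,m)\big)>0$, and
\begin{equation}\label{eq:ratio}
\frac{R_\theta(m)}{\theta(m)}=\sup_{l<x\le m}\frac{H(x,m)}{\eta(m)-\eta'(m)\Delta(x,m)} .
\end{equation}
If this is at most $C$ for all $m$, then $C\eta$ is a majorant. Lemma \ref{lem:upper} gives the upper bound.

For the lower bound, let $0<C<\inf R_\theta/\theta$, and suppose that $V(s,s)<C\theta(s)$. Take $w$ from Lemma \ref{lem:majorant} and put $d:=C\eta-w$, so that $d(s)>0$. By \eqref{eq:ratio} and \eqref{eq:majorant}, for almost every $m$ there is an $x$ with
\[
C\eta(m)-C\eta'(m)\Delta(x,m)<H(x,m)\le w(m)-w'(m)\Delta(x,m).
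\]
Thus $d(m)<d'(m)\Delta(x,m)$, and so $d'>0$ almost everywhere on $\{d>0\}$.

Now $d$ is the sum of a $C^1$ function and a nondecreasing function. Hence, if $d>0$ on $[s,t)$ with $s\le t<r$, then $d(t)\ge d(s)+\int_s^td'\ge d(s)$, and $d$ stays positive on a right neighborhood of $t$. It follows that $d\ge d(s)>0$ on all of $[s,r)$. This contradicts $d\le C\eta$ and $\eta(r-)=0$.
\end{proof}

\subsection{Russian and Lookback Options}
Let $q>0$ and ${\rm d}X_t=\mu X_t\diff t+\sigma X_t\diff B_t$, so that $\psi(x)=x^{\gamma_1}$ and $\varphi(x)=x^{\gamma_0}$ with $\gamma_0<0<\gamma_1$. For $\alpha<\gamma_1$, the function $\theta(m)=m^\alpha$ satisfies Assumption \ref{ass}. Writing $x=tm$, we find
\begin{equation}\label{eq:gbm}
R_\theta(m)=\sup_{0<t\le1}\frac{(\gamma_1-\gamma_0)\,t^{-\gamma_0}\,h^+(tm,m)}{(\gamma_1-\alpha)+(\alpha-\gamma_0)\,t^{\gamma_1-\gamma_0}} .
\end{equation}
If $h$ is homogeneous of degree $\alpha$, then $R_\theta$ is proportional to $\theta$, and so $V(s,s)=R_\theta(s)$.

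Here $\varphi/|\varphi'|$ is a multiple of $m$. Thus, when $\gamma_1>1$, the closed formula of \cite{EO} is correct for nonnegative rewards homogeneous of degree one. These include the Russian and lookback rewards $s-kx$ with $0\le k\le1$. For $(\mu,\sigma,q,k)=(0.05,0.25,0.15,0.5)$, the maximizer in \eqref{eq:gbm} is $t\approx0.7016$, as reported in \cite[Section 4.3.1]{EO}.

\subsection{A Counterexample}
Take ${\rm d}X_t=X_t\diff B_t$ and $q=1$. Then $\psi(x)=x^2$ and $\varphi(x)=1/x$, and $\log\varphi$ is strictly convex. Let $f=0$ and
\[
h(x,s)=g(x,s)=\kappa(s)\min(x^3,1),\qquad\kappa(s):=1+\frac{s}{4(1+s)} .
\]
This reward is continuous, strictly increasing in $s$, and bounded by $5/4$. In particular, $V\le5/4$.

With $s$ frozen, the one-dimensional problem has value $\kappa(s)\min(x^2,1)$, since this function is excessive, dominates the reward, and is attained by stopping on $[1,\infty)$. Its continuation region is $(0,1)$. So \cite[Assumption 4.1]{EO} holds, and each $s\ge2$ falls under Case (1) there, to which the closed formula is applied.

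That formula is \eqref{eq:gbm} with $\alpha=1$. For $s\ge2$ it gives
\[
\kappa(s)\sup_{0<t\le1}\frac{3t\min(t^3s^3,1)}{1+2t^3}=2^{1/3}\kappa(s)>\frac54\ge V(s,s),
\]
the supremum being attained at $t=4^{-1/3}$. Hence the formula fails.

Passing to $\log X$ makes $\log\varphi$ linear, turns $\theta(m)=m$ into $\theta(m)=e^m$, and leaves the values of $V$ and $R_\theta$ unchanged. So the version with $\tilde Q$ fails as well.

\appendix
\section{Thresholds Inside the State Space}\label{app}
The value $b(m)=l$ corresponds to an empty set $D(m)$ in \cite{EO}. We check that both suprema in Proposition \ref{prop:main} are unchanged if this value is forbidden.

By Section \ref{sec:sign}, it suffices to approximate a pair $(b,c)$ for which all terms of \eqref{eq:j} are nonnegative. For $l<a<s$ put $\lambda_a:=1/\Delta(a,\cdot)$. Then $\lambda_a\le\lambda_{b\vee a}\le\lambda_b+\lambda_a$. In $j_s(b\vee a,c)$, consider the last term together with the levels where $b\ge a$. By \eqref{eq:log} and Fatou's lemma, their total has lower limit at least $j_s(b,c)$ as $a\downarrow l$.

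The negative part contributed by the other levels is at most
\[
\int_s^r\lambda_a(m)\,e^{-\int_s^m\lambda_a}\,H^-(a,m)\diff m
=\frac{1}{\psi(s)}\,\E\big[e^{-qT_a}h^-(a,S_{T_a})\1_{\{T_a<\infty\}}\big].
\]
The equality follows from \eqref{eq:law} for the constant threshold $a$, on letting the cap tend to $r$. Since $T_a\uparrow\infty$ as $a\downarrow l$, the right side tends to zero by \eqref{eq:negative}. Therefore $\liminf_{a\downarrow l}J_s(b\vee a,c)\ge J_s(b,c)$, as required.

{\small
\begin{thebibliography}{99}

\bibitem{AM} L.~H.~R. Alvarez and P.~Matom\"aki.
Optimal stopping of the maximum process.
{\em J. Appl. Probab.}, 51:818--836, 2014.

\bibitem{AY} J.~Az\'ema and M.~Yor.
Une solution simple au probl\`eme de Skorokhod.
In {\em S\'eminaire de Probabilit\'es XIII}, volume 721 of {\em Lecture Notes in Math.}, pages 90--115. Springer, 1979.

\bibitem{BL} M.~Beibel and H.~R. Lerche.
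A new look at optimal stopping problems related to mathematical finance.
{\em Statist. Sinica}, 7:93--108, 1997.

\bibitem{BS} A.~N. Borodin and P.~Salminen.
{\em Handbook of Brownian Motion -- Facts and Formulae}, second edition. Birkh\"auser, 2002.

\bibitem{CNP} P.~Cheridito, A.~Nikeghbali, and E.~Platen.
Processes of class Sigma, last passage times, and drawdowns.
{\em SIAM J. Financial Math.}, 3:280--303, 2012.

\bibitem{DK} S.~Dayanik and I.~Karatzas.
On the optimal stopping problem for one-dimensional diffusions.
{\em Stochastic Process. Appl.}, 107:173--212, 2003.

\bibitem{EO} M.~Egami and T.~Oryu.
Explicit solutions for optimal stopping of linear diffusion and its maximum.
arXiv:1609.03011, 2016.

\bibitem{Fit} P.~J. Fitzsimmons.
A proof of Lehoczky's theorem on drawdowns.
arXiv:2209.04695, 2022.

\bibitem{Kec} A.~S. Kechris.
{\em Classical Descriptive Set Theory}. Springer, 1995.

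\bibitem{Leh} J.~P. Lehoczky.
Formulas for stopped diffusion processes with stopping times based on the maximum.
{\em Ann. Probab.}, 5:601--607, 1977.

\bibitem{Obl} J.~Ob{\l}\'oj.
The maximality principle revisited: on certain optimal stopping problems.
arXiv:math/0405252, 2004.

\bibitem{OY} J.~Ob{\l}\'oj and M.~Yor.
On local martingale and its supremum: harmonic functions and beyond.
In {\em From Stochastic Calculus to Mathematical Finance}, pages 517--533. Springer, 2006.

\bibitem{Pes} G.~Peskir.
Optimal stopping of the maximum process: the maximality principle.
{\em Ann. Probab.}, 26:1614--1640, 1998.

\bibitem{Pis} M.~R. Pistorius.
An excursion-theoretical approach to some boundary crossing problems and the Skorokhod embedding for reflected L\'evy processes.
In {\em S\'eminaire de Probabilit\'es XL}, volume 1899 of {\em Lecture Notes in Math.} Springer, 2007.

\bibitem{RZ} N.~Rodosthenous and M.~Zervos.
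On the applicability of the maximality principle in optimal stopping: an example involving a diffusion and its running maximum.
arXiv:2505.18394, 2025.

\bibitem{Rog} L.~C.~G. Rogers.
The joint law of the maximum and terminal value of a martingale.
{\em Probab. Theory Related Fields}, 95:451--466, 1993.

\bibitem{SV} P.~Salminen and P.~Vallois.
Drawdowns of diffusions.
arXiv:2411.18374, 2024.

\bibitem{SS} L.~Shepp and A.~N. Shiryaev.
The Russian option: reduced regret.
{\em Ann. Appl. Probab.}, 3:631--640, 1993.

\end{thebibliography}}

\end{document}
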